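# Control Contraction Metrics: An Exact Condition on the Input Matrix, and Feedback Across the Cut Locus

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniformly bounded control contraction metric need not guarantee tracking when the input matrix drops rank. For time-invariant, real-analytic input matrices we determine exactly when it does. Given such a metric, all trajectories can be tracked with a common overshoot and locally bounded control effort if and only if every uniform limit of paths, each lying in an orbit of the input fields, again lies in an orbit. This condition involves neither the drift nor the metric. When it holds, one piecewise-smooth feedback tracks every target from every initial state, at the rate of the metric and with any overshoot above the usual constant. The feedback uses a scalar clock computed from the target input, has unique closed-loop solutions, and needs no assumption about the cut locus. The construction also applies to smooth time-varying systems under a condition on geodesics.

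## I. Introduction

Contraction analysis deduces convergence of solutions from a pointwise inequality on the linearized dynamics [3]. Manchester and Slotine [1] turned this into a design method by introducing the control contraction metric (CCM). Their main theorem asserts that a uniformly bounded CCM allows every trajectory of a control-affine system to be tracked exponentially, with a rate and overshoot that do not depend on the trajectory.

That theorem leaves two gaps. First, Manchester and Chaffey [2] showed that it can fail when the input matrix drops rank, and repaired it with an additional sufficient inequality. Second, the continuous-time feedback in [1], [2] is defined only almost everywhere, and its proof assumes that the state spends zero time on the cut locus of the target. Later work on Finsler metrics [4], dynamic realizations [5] and robust planning [6] retains the integration of a differential controller along a path, which is where the first gap arises.

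The main result of this paper identifies the missing hypothesis when the input matrix is time-invariant and real-analytic. It is a topological property of the orbits of the input fields, which we call *leaf-closedness*. In the presence of a CCM it is necessary and sufficient for tracking with a common overshoot and bounded effort. In particular, *any* uniform linear bound on the tracking error over one unit of time, achieved with bounded effort, upgrades to global exponential tracking with the rate of the metric and almost its overshoot.

We also close the second gap. Our feedback is defined everywhere, and every closed-loop solution is unique and has a piecewise-continuous input. This part needs no analyticity, only a condition on geodesics which holds in all the cases treated in [2]. In those cases the original overshoot is attained exactly, by a feedback that depends on a bound for the target input.

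The condition on geodesics is the one that defines a singular Riemannian foliation [7]. It is known to follow from its infinitesimal version at constant rank [8], for orbits of proper Lie groupoids [9], and under an algebraic condition on Lie derivatives of the metric [10]. We derive it from leaf-closedness, using Ekeland's principle [11] as in the theory of metric regularity [12].

The feedback adapts the patchy vector fields of Ancona and Bressan [13]. Their work, like Rifford's on semiconcave Lyapunov functions [14], concerns stabilization of an equilibrium. Lie brackets appear in Lyapunov conditions in [15], and our clock is the reparametrization used in impulsive control [16]. The result is an existence theorem: the feedback is generally discontinuous, and no robustness to measurement noise is claimed.

## II. Preliminaries and Problem Setup

A prime denotes transpose, $|\cdot|$ the Euclidean norm, and $\partial_v$ the derivative along a vector field $v$. We study
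$$\dot x=f(x,t)+B(x,t)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\ t\ge0,\tag{1}$$
where $f$ and $B=[b_1\ \cdots\ b_m]$ are smooth. Inputs are piecewise continuous and right-continuous. A solution is continuous and satisfies (1), with the right derivative, at every time.

A *target* is a solution $(x^\star,u^\star)$ on an interval $[0,T)$, and it is *forward complete* if $T=\infty$. With $e=x-x^\star$, the aim is
$$|e(t)|\le Re^{-\lambda t}|e(0)|,\qquad 0\le t<T,\tag{2}$$
with rate $\lambda>0$ and overshoot $R$ common to all targets and initial states.

The *clock* of a target is $\sigma(t)=t+\int_0^t|u^\star|$. A *controller* is any rule, causal or not, that assigns an input to each target and initial state. It has *bounded effort* if, for each $x(0)$, $x^\star(0)$ and $\ell>0$, there is a constant $C$ such that
$$\sigma(t)\le\ell\ \text{ and }\ \max_{[0,t]}|x^\star|\le\ell\quad\Longrightarrow\quad\int_0^t|u|\le C .$$
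For example, a law that achieves (2) has bounded effort if $|u|\le c(x,x^\star,t)(1+|u^\star|)$ with $c$ locally bounded.

A *regular feedback* is a law
$$u=u^\star+(1+|u^\star|)\,v(x,x^\star,t,\sigma)\tag{3}$$
with the following properties:

- The function $v$ is defined everywhere, vanishes when $x=x^\star$, and is smooth outside a closed null set.
- For every target considered and every initial time and state, the closed loop has a unique solution up to time $T$, and its input is piecewise continuous.
- The resulting controller has bounded effort.

For a given target, $\sigma$ is a known function of time. So (3) is then a memoryless map $(x,x^\star,u^\star,t)\mapsto u$, as in [1].

A smooth metric $M(x,t)$ is *uniformly bounded* if $\alpha_1I\le M\le\alpha_2I$ with $\alpha_1>0$. We put $R_M=\sqrt{\alpha_2/\alpha_1}$. The norm $\|\cdot\|$, orthogonality, geodesics and the distance $d$ all refer to $M(\cdot,t)$ with $t$ frozen. We write $E(x,x^\star,t)=d(x,x^\star)^2$. Minimal geodesics exist by the Hopf–Rinow theorem [17]. Define
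$$Q_0=\frac{\partial M}{\partial t}+\partial_fM+\frac{\partial f}{\partial x}'M+M\frac{\partial f}{\partial x}+2\lambda M,\qquad H_i=\partial_{b_i}M+\frac{\partial b_i}{\partial x}'M+M\frac{\partial b_i}{\partial x}.$$

Let $\mathcal B(x,t)$ be the span of the $b_i$. Let $\mathcal L(x,t)\supseteq\mathcal B(x,t)$ be the span of the $b_i$ and all their iterated Lie brackets in $x$. A uniformly bounded metric is a *CCM* with rate $\lambda$ if
$$0\ne\delta\perp\mathcal B\quad\Longrightarrow\quad\delta'Q_0\delta<0\ \text{ and }\ \delta'H_i\delta=0\ \text{ for all }i.\tag{4}$$
This is equivalent to the definition in [1], which requires $\delta'(Q_0+\sum_i u_iH_i)\delta<0$ for all $u$. Theorem 1 of [1] asserts that (4) yields (2) with $R=R_M$.

**Example 1** (from [2]). For $\dot x=-x+x^2u$, the metric $M=1$ is a CCM for any $\lambda<1$. The target $x^\star=u^\star=1$ cannot be approached from $x(0)=0$.

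For time-invariant $B$, a *$B$-path* is a solution on $[0,1]$ of $d\xi/d\tau=B(\xi)w$ with $w$ piecewise constant. The *leaf*, or orbit, through a point is the set of points joined to it by $B$-paths. A *leaf path* is a continuous map $[0,1]\to\mathbb R^n$ whose image lies in one leaf.

For real-analytic $B$ we use three standard facts.

- Each leaf is an immersed submanifold whose tangent space at $x$ is $\mathcal L(x)$ [18].
- Each point $o$ of a leaf $L$ has an open neighbourhood $O$ such that the path component $\Pi$ of $o$ in $L\cap O$ is an embedded submanifold, closed in $O$ and open in $L$ [19]. We call $\Pi$ the *plaque* of $o$.
- Any two points of a connected open subset of a leaf are joined by a $B$-path within that subset (Rashevskii–Chow, see [20]). Hence every leaf path is a uniform limit of $B$-paths.

## III. Leaf-Closed Input Matrices

In Example 1 the leaves are $(-\infty,0)$, $\{0\}$ and $(0,\infty)$. The leaf paths $\tau\mapsto\tau+1/k$ converge to a path that meets two leaves. This suggests the following definition.

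**Definition 1.** A time-invariant $B$ is *leaf-closed* if every uniform limit of leaf paths is a leaf path.

By the Frobenius theorem, $B$ is leaf-closed whenever $\dim\mathcal L$ is constant, however the rank of $B$ varies. It is also leaf-closed whenever its leaves are the level sets of a continuous map.

For $\mathcal D=\mathcal B$ or $\mathcal D=\mathcal L$ we consider two conditions on a metric.

- **D1:** if $\delta\perp\mathcal D$, then $\delta'Q_0\delta\le0$ and $\delta'H_i\delta=0$ for all $i$.
- **D2:** for each $t$, a geodesic that is orthogonal to $\mathcal D$ at one point is orthogonal to $\mathcal D$ at all its points.

Every CCM satisfies D1 for both choices of $\mathcal D$. Our main result is the following. All proofs are in the appendix.

**Theorem 1.** *Let $B=B(x)$ be real-analytic. Let $M$ be a CCM, or more generally a uniformly bounded metric satisfying D1 with $\mathcal D=\mathcal L$. The following are equivalent.*

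1. *$B$ is leaf-closed.*
2. *D2 holds with $\mathcal D=\mathcal L$.*
3. *For every $R>R_M$, one regular feedback achieves (2) for all targets and all initial states.*
4. *For some finite $R$, some controller with bounded effort achieves $|e(t)|\le R|e(0)|$ for $t\le1$, for all targets and all initial states.*

Here $f$ and $M$ need only be smooth, and may vary with time.

The central implication is from 1 to 2. Condition D1 lets us slide a leaf path a short way into neighbouring leaves, with no point moving much faster than the initial point. The admissible displacement depends on the path and can shrink to zero. Leaf-closedness says exactly that the space of leaf paths is complete, so that Ekeland's principle can carry the sliding over any distance. This forces the leaves to be locally equidistant, which gives D2.

### A. Feedback for Smooth Time-Varying Systems

The implication from 2 to 3 holds without analyticity or time invariance.

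**Theorem 2.** *Let $f,B$ be smooth, and let a uniformly bounded metric $M$ satisfy D1 and D2, with $\mathcal D=\mathcal B$ in both or $\mathcal D=\mathcal L$ in both.*

1. *For every $R>R_M$, one regular feedback achieves (2) for all targets and all initial states.*
2. *If $M$ is a CCM, then $v$ can also be taken smooth on a neighbourhood of $\{x=x^\star\}$.*
3. *Suppose that $M$ is a CCM and $\mathcal D=\mathcal B$. For every continuous $\beta:[0,\infty)\to[0,\infty)$, a regular feedback achieves (2) with $R=R_M$ for all targets with $|u^\star(t)|\le\beta(t)$ and all initial states. Its function $v$ is independent of $\sigma$ and smooth near $\{x=x^\star\}$.*

**Proposition 1.** *A CCM satisfies D2 with $\mathcal D=\mathcal B$ in each of the following cases:*

- *$H_i=0$ for all $i$, which is the strong condition C2 of [1];*
- *$B$ has constant rank;*
- *$|\delta'H_i\delta|\le\psi(x,\delta,t)|B'M\delta|^2$ for all $i$, with $\psi$ continuous, which is Condition 1 of [2].*

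Every forward-complete target admits some bound $\beta$. So in all the cases of [2], each such target is stabilized with the original rate and overshoot, from every initial state, with no assumption about the cut locus.

*1) Feedback controller.* Where one input decreases a weighted energy along all minimal geodesics at once, we use a smooth law. At any other point, some minimal geodesic is not orthogonal to $\mathcal D$, and a short manoeuvre along the input fields lowers the energy. We surround each manoeuvre by a chain of cells that carry large constant values of $v$. The cells are ranked so that none is used twice.

*2) Open-loop and sampled-data controllers.* Solutions are unique, so we may simulate the closed loop from $x(0)$, or from the latest sample $x(t_i)$, and apply the simulated input. The trajectory is unchanged. Theorems 1 and 2 therefore also give open-loop controllers, and sampled-data controllers with arbitrary sample times, with the same constants.

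## IV. Necessity Without a Bound on Effort

The restriction to bounded effort can be dropped if the question is for which $B$ the CCM condition is a valid test for *every* drift.

**Theorem 3.** *Let $B=B(x)$ be real-analytic and not leaf-closed. Suppose that (1) has a CCM and at least one forward-complete target. Then there is a smooth drift $\tilde f(x,t)$ such that $\dot x=\tilde f+Bu$ has a CCM with the same rate, but no controller achieves (2) with one finite $R$ for all forward-complete targets and all initial states.*

## V. Illustrative Examples

In these examples $n=2$, $M=I$ and $0<\lambda<1$.

**Example 2** (a case outside the earlier conditions). Let $J$ be rotation by a right angle, and consider
$$\dot x=-x+x_1Jx+|x|^2Jx\,u .$$
Here $\delta'H_1\delta=4(x'\delta)(\delta'Jx)$ and $B'\delta=|x|^2\delta'Jx$. For $x\ne0$, the vectors orthogonal to $\mathcal B$ are the multiples of $x$. For these, and for all $\delta$ at $x=0$, we have $\delta'H_1\delta=0$ and $\delta'Q_0\delta=2(\lambda-1)|\delta|^2$. So $M$ is a CCM, but none of the cases of Proposition 1 applies.

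The leaves are the level sets of $|x|$, so $B$ is leaf-closed. Since $\mathcal L=\mathcal B$, Theorems 1 and 2 give tracking of each forward-complete target with overshoot $1$.

Now add the column $b_2=|x|^{2N}x$, with $N\ge1$. The metric remains a CCM, and every $x^\star\ne0$ becomes an equilibrium target. None of these can be approached from the origin. So no finite number of Taylor coefficients at the singular point decides whether tracking is possible.

**Example 3** (the inequality $R>R_M$ in Theorem 1 is sharp). Take $f=-x$, $b_1=(1,0)'$ and $b_2=(0,|x|^2)'$. Condition (4) is void except at the origin, where it holds. Also $\mathcal L=\mathbb R^2$, so Theorem 1 gives every overshoot $R>1$.

From $x(0)=0$, every input gives $x_2(t)=O(t^3)$. For the target $x^\star=(0,1+t)'$ the error therefore grows initially, and $R=1$ is impossible.

**Example 4** (smoothness of $B$ is not enough in Theorem 1). Take $f=-x$, $b_1=(1,0)'$ and $b_2=(0,\chi(x))'$. Here $\chi\ge0$ is smooth, and is positive exactly where $|x|<1$ or $x_1>5$. There is one leaf, and $M$ is a CCM because $\nabla\chi=0$ wherever $\chi=0$.

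Let a target run along the $x_2$-axis from $(0,1-\eta)'$ to the origin in time $\log(1+\eta)$, and let $x(0)=(0,1+\eta)'$. During that time either $x_1$ exceeds $5$, or $x_2=(1+\eta)e^{-t}\ge1$ throughout. The error thus grows from $2\eta$ to at least $1$, and no common overshoot exists.

## Appendix

*Proof of Proposition 1.* Along a geodesic $\gamma(s)$ with velocity $\gamma_s$, put $y=B'M\gamma_s$. The geodesic equation gives $dy_i/ds=\frac12\gamma_s'H_i\gamma_s$. By Gronwall's inequality, it suffices to show that $|dy/ds|\le C|y|$ on compact intervals.

This is immediate in the first and third cases. At constant rank, the smallest nonzero singular value of $B'M$ is locally bounded away from zero. Hence $\gamma_s=\delta+O(|y|)$ for some $\delta\perp\mathcal B$, and $\delta'H_i\delta=0$ by (4). ∎

In Lemmas 1–3, $B=B(x)$ is real-analytic and $t$ is frozen. Let $\mathcal P$ be the set of leaf paths, with the metric $d_\infty(\xi,\zeta)=\max_\tau d(\xi(\tau),\zeta(\tau))$.

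**Lemma 1.** *Assume D1 with $\mathcal D=\mathcal L$. Let $\xi\in\mathcal P$ and $\epsilon>0$, and let $c$ be a smooth curve with $c(0)=\xi(0)$ and $\|c_s(0)\|=1$. For all small $s>0$ there is $\xi^s\in\mathcal P$ with*
$$\xi^s(0)=c(s),\qquad d_\infty(\xi^s,\xi)\le(1+\epsilon)^3s .$$

*Proof.* Let $L$ be the leaf containing $\xi$, and let $k=\dim L$. Let $\nu(x,\delta)$ be the norm of the component of $\delta$ orthogonal to $\mathcal L(x)$. Then $\nu^2$ is smooth on $L\times\mathbb R^n$.

Each field $Y$ in the Lie algebra generated by the $b_i$ is tangent to all leaves. Its prolongation $\hat Y=(Y,\frac{\partial Y}{\partial x}\delta)$ is therefore tangent to $L\times\mathbb R^n$, and the prolonged flow preserves $\mathcal L$. We claim that $\hat Y\nu^2=0$.

First let $Y=b_i$. Since $\mathcal L$ is preserved, we may assume that $\delta\perp\mathcal L(x)$. Along the prolonged flow $\nu^2\le\|\delta\|^2$, with equality at time zero. The two derivatives therefore agree there, and $\hat b_i\nu^2=\delta'H_i\delta=0$. Prolongation commutes with brackets, so the claim follows for all $Y$.

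At a point $o$ of the path, choose $Y_1,\dots,Y_k$ in the Lie algebra that give a basis of $\mathcal L(o)$. Let $\Phi_w$ be the time-one flow of $\sum_i w_iY_i$. The map $w\mapsto\Phi_w(o)$ parametrizes the plaque near $o$. By compactness, we can divide $[0,1]$ into finitely many intervals $[a,b]$, each with its own $o$ and $Y_i$, on which:

- $\xi(\tau)=\Phi_{w(\tau)}(o)$ with $w$ continuous, and the $Y_i$ span $\mathcal L$ along $\xi$;
- the differential $D\Theta_\tau$ of $\Theta_\tau=\Phi_{w(\tau)}\circ\Phi_{w(a)}^{-1}$ at $\xi(a)$, and its inverse, have norm at most $1+\epsilon$.

Consider one such interval, and a smooth curve $c$ with $c(0)=\xi(a)$ whose velocity $\delta=c_s(0)$ has norm at most $1$. Choose $l\in\mathbb R^k$ so that $\tilde\delta=\delta+\sum_i l_iY_i(\xi(a))$ satisfies $D\Theta_b\tilde\delta\perp\mathcal L(\xi(b))$. By the claim,
$$\|D\Theta_b\tilde\delta\|=\nu(\xi(a),\delta)\le1,\qquad\text{so}\qquad\|\tilde\delta\|\le1+\epsilon .$$
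With $\theta=(\tau-a)/(b-a)$, set
$$\xi^s(\tau)=\Theta_\tau\big(\Phi_{s\theta l}(c(s))\big).$$
This path starts at $c(s)$, stays in one leaf, and equals $\xi$ when $s=0$. Its $s$-derivative at $s=0$ is $D\Theta_\tau((1-\theta)\delta+\theta\tilde\delta)$. That vector has norm at most $(1+\epsilon)^2$ for all $\tau$, and at most $1$ for $\tau=b$.

We can therefore use $s\mapsto\xi^s(b)$ as the curve $c$ for the next interval. The $s$-derivative of the resulting family is jointly continuous in $(s,\tau)$, so its norm is at most $(1+\epsilon)^3$ for small $s$. ∎

**Lemma 2.** *If $B$ is leaf-closed and a uniformly bounded metric satisfies D1 with $\mathcal D=\mathcal L$, then it satisfies D2 with $\mathcal D=\mathcal L$.*

*Proof.* Leaf-closedness makes $(\mathcal P,d_\infty)$ complete. Fix $\xi\in\mathcal P$, $o\in\mathbb R^n$ and $\epsilon>0$. The function $\varphi(\zeta)=(1+\epsilon)^4d(\zeta(0),o)$ is continuous and nonnegative. Ekeland's principle [11] gives $\zeta\in\mathcal P$ with
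$$\varphi(\zeta)+d_\infty(\zeta,\xi)\le\varphi(\xi),\qquad\varphi(\zeta)\le\varphi(\tilde\zeta)+d_\infty(\tilde\zeta,\zeta)\quad\text{for all }\tilde\zeta\in\mathcal P .$$

Suppose that $\zeta(0)\ne o$. Apply Lemma 1 to $\zeta$ along a minimal geodesic towards $o$. This lowers $\varphi$ by $(1+\epsilon)^4s$ and moves $\zeta$ by at most $(1+\epsilon)^3s$, contradicting the second inequality. Hence
$$\zeta(0)=o,\qquad d_\infty(\zeta,\xi)\le(1+\epsilon)^4d(\xi(0),o).\tag{5}$$

Now let $\gamma$ be a unit-speed geodesic. The set of $s$ with $\gamma_s\perp\mathcal L$ is closed, so it suffices to show that it is open. Suppose it contains $0$. Put $o=\gamma(0)$, and let $\varrho$ be the distance to the plaque $\Pi\subset O$ of $o$. For small $s\ne0$, the tubular neighbourhood theorem shows that $\varrho(\gamma(s))=|s|$, and that $\varrho$ is smooth near $\gamma(s)$ with gradient $\pm\gamma_s(s)$ at that point.

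Let $\xi$ be any leaf path from $\gamma(s)$ of diameter at most $|s|$. For small $\epsilon$, the path $\zeta$ in (5) stays within $4|s|$ of $o$. It therefore stays in $O$, and hence in $\Pi$. Letting $\epsilon\to0$ gives $\varrho(\xi(\tau))\le|s|$ for all $\tau$.

Thus $\gamma(s)$ is a local maximum of $\varrho$ on its own leaf, and so $\gamma_s(s)\perp\mathcal L$. ∎

**Lemma 3.** *Suppose there is $R_1$ such that, for every $B$-path $\xi$ and every $x_0$, some leaf path $\zeta$ has $\zeta(0)=x_0$ and $\max_\tau|\zeta-\xi|\le R_1|x_0-\xi(0)|$. Then $B$ is leaf-closed.*

*Proof.* Let $\xi$ be a uniform limit of leaf paths, and hence of $B$-paths $\xi_k$. Fix $\tau_0$. Apply the hypothesis, with $x_0=\xi(\tau_0)$, to the part of $\xi_k$ after $\tau_0$ and to the reversed part before $\tau_0$. This gives leaf paths $\zeta_k$ that converge uniformly to $\xi$ and satisfy $\zeta_k(\tau_0)=\xi(\tau_0)$.

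For large $k$ and all $\tau$ in a fixed neighbourhood of $\tau_0$, the points $\zeta_k(\tau)$ lie in the plaque of $\xi(\tau_0)$. That plaque is relatively closed, so it contains $\xi(\tau)$ for $\tau$ near $\tau_0$. The leaf containing $\xi(\tau)$ is thus locally constant in $\tau$, and therefore constant. ∎

*Proof of Theorem 2.* Let $z=(x,x^\star,t,\sigma)$ range over $\mathcal Z=\mathbb R^{2n}\times[0,\infty)^2$, with its relative topology, and let $\Delta=\{x=x^\star\}$. Put $r=1+|u^\star|$ and $\omega=(\omega_0,\bar\omega)=(1,u^\star)/r$. Then $\omega$ lies in the compact set $\Omega=\{\omega_0\ge0,\ \omega_0+|\bar\omega|=1\}$. The law (3) gives
$$\dot z=r\,[X(z,\omega)+G(z)v],\tag{6}$$
where $Gv=(B(x,t)v,0,0,0)$ and
$$X=\big(\omega_0f(x,t)+B(x,t)\bar\omega,\ \ \omega_0f(x^\star,t)+B(x^\star,t)\bar\omega,\ \ \omega_0,\ \ 1\big).$$

On $\mathcal Z\setminus\Delta$ define
$$U=\log E+2\lambda t,\qquad V=\Psi(U)+\epsilon e^{-\sigma},$$
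with the following choices.

- *Claim 1.* Take $\epsilon>0$ with $e^{2\epsilon}R_M\le R$, and call every $\omega\in\Omega$ admissible. Take $\Psi$ smooth and nondecreasing, with $|\Psi(U)-U|\le\epsilon$, and constant near each interval $I_j=[j\epsilon,(j+\frac12)\epsilon]$, $j\in\mathbb Z$. Put $\mathcal C=\{U\in\bigcup_jI_j\}$.
- *Claim 2.* Take the same $\epsilon$ and admissible set, with $\Psi(U)=U$ and $\mathcal C=\emptyset$.
- *Claim 3.* Take $\epsilon=0$, $\Psi(U)=U$ and $\mathcal C=\emptyset$. Call $\omega$ admissible at $z$ if $\omega_0\ge1/(1+\beta(t))$. Nothing now depends on $\sigma$, and we delete that coordinate.

*Step 1: the rate of change of $V$.* Let $\gamma:[0,1]\to\mathbb R^n$ be a minimal geodesic from $x^\star$ to $x$. For $\tilde z$ near $z$, let $E_\gamma(\tilde z)$ be the energy, in the metric $M(\cdot,\tilde t)$, of the curve
$$\gamma(s)+s(\tilde x-x)+(1-s)(\tilde x^\star-x^\star).$$
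Then $E_\gamma$ is smooth and $E_\gamma\ge E$, with equality at $z$. Replacing $E$ by $E_\gamma$ gives smooth functions $U_\gamma\ge U$ and $V_\gamma\ge V$, again with equality at $z$.

For $z$ in a bounded set, the metric bounds and the geodesic equation give $|\gamma_s|\le R_M|e|$ and $|\gamma_{ss}|\le C|e|^2$. It follows that $E$ is locally Lipschitz and that $\gamma_s=e+O(|e|^2)$. Also, along any convergent sequence of points $z$, minimal geodesics have a subsequence converging in $C^1$ to a minimal geodesic.

The first variation of energy at a geodesic depends only on the motion of its endpoints and of $t$. To differentiate along $X$, we may therefore move every point of $\gamma$ with velocity $\omega_0f+B\bar\omega$. Write $Q_\omega=\omega_0Q_0+\sum_i\bar\omega_iH_i$. The derivative of $U_\gamma$ at $z$ along $X+Gv$ is then
$$\Lambda=\frac1E\left[\int_0^1\gamma_s'Q_\omega(\gamma,t)\gamma_s\,ds+2\gamma_s(1)'M(x,t)B(x,t)v\right].\tag{7}$$

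*Step 2: good points.* Say that $v$ *works* at $z\notin\Delta$ if
$$\frac{d\Psi}{dU}\Lambda-\epsilon e^{-\sigma}<0\tag{8}$$
for all minimal geodesics and all admissible $\omega$. In that case the upper right Dini derivative of $V$ along (6) is negative.

The values that work at $z$ form a convex set. By the compactness in Step 1, each of them also works near $z$. So the set $S$ of points where no value works is closed in $\mathcal Z\setminus\Delta$.

The value $v=0$ works on $\mathcal C$. It also works if every minimal geodesic is orthogonal to $\mathcal D$ at $x$. Indeed, D2 and D1 then make the integral in (7) nonpositive, and in claim 3 the integral is negative by (4). Consequently,
$$\text{at each point of }S,\text{ some minimal geodesic has }\gamma_s(1)\not\perp\mathcal D.\tag{9}$$

In claim 3 we have more. If the minimal geodesic is unique and $B'M\gamma_s(1)\ne0$, then a large multiple of $-B'M\gamma_s(1)$ works. So each point of $S$ has at least two minimal geodesics. If $E=\alpha_1|e|^2$, every minimal geodesic has Euclidean length $|e|$, so it is the straight segment and is unique. Hence, in claim 3,
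$$E>\alpha_1|e|^2\quad\text{on }S.\tag{10}$$

A partition of unity gives a smooth function $v_0$ on $\mathcal Z\setminus(S\cup\Delta)$ that works at every point and vanishes on $\mathcal C$.

For claims 2 and 3 we also treat points $z_0\in\Delta$. Try $v=-\kappa B'Me$, with $\kappa$ constant. As $z\to z_0$ and $e/|e|\to\delta$, the left side of (8) tends to
$$\frac{\delta'Q_\omega\delta-2\kappa|B'M\delta|^2}{\delta'M\delta}-\epsilon e^{-\sigma}.$$
By (4), this is negative when $B'M\delta=0$. By compactness, for large $\kappa$ it is negative for all unit $\delta$ and all admissible $\omega$. So this law works near $z_0$.

Thus, in claims 2 and 3, $S$ avoids a neighbourhood of $\Delta$. Including these local laws in the partition of unity makes $v_0$ smooth across $\Delta$ and zero on it.

*Step 3: chains of cells.* Let $z_0\in S$. Choose an open ball $O$ about $z_0$, disjoint from $\mathcal C$, of radius at most $\min\{1,\frac12\operatorname{dist}(z_0,\Delta)\}$. In claims 1 and 2, take it so small that
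$$\sup_OV-\inf_OV<\epsilon.\tag{11}$$
In claim 3, use (10) to arrange instead that
$$\sup_O\big[\log(\alpha_1|e|^2)+2\lambda t\big]<\inf_OV.\tag{12}$$

Since $v=0$ does not work, $d\Psi/dU>0$ at $z_0$. By (9), there are a minimal geodesic $\gamma$ and a field $Y$, either a $b_i$ or an iterated bracket, such that $V_\gamma$ has nonzero $x$-derivative along $Y$.

If $Y$ has bracket length $q$, commutators of the flows of the $\pm b_i$, each run for time $h$, produce the displacements $\pm h^qY+o(h^q)$. Hence a finite concatenation of integral arcs of the $\pm b_i$, moving only $x$ and staying in $O$, joins $z_0$ to a point $z_1$ with
$$V(z_1)\le V_\gamma(z_1)<V(z_0).$$
Choose a *level* $c\in(V(z_1),V(z_0))$ for which $\{V=c\}$ is a null set. All but countably many values qualify.

Discard constant arcs, and subdivide the others so that each lies in a flow box. On each arc we then have a signed coordinate vector $\hat v\in\mathbb R^m$ and local coordinates $(s,y)$ on $\mathcal Z$ in which $G\hat v=\partial/\partial s$. The arc is $\{y=0,\ 0\le s\le s_1\}$. Define its *cell* by
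$$K=\{\phi\le0,\ s\le s_1\},\qquad\phi=|y|^2-\eta^2(s+\eta),$$
and call $K\cap\{s=s_1\}$ the *lid*. For small $\eta>0$, the cell is a compact subset of $O$ that contains the start of the arc in its interior. As $\eta\to0$, the lid shrinks to the end of the arc.

Choose the numbers $\eta$ from the last arc backwards, so that the last lid lies in $\{V<c\}$ and every other lid lies in the next cell. Give each cell the level $c_K=c$ and the value $v_K=N\hat v$. Since $\partial\phi/\partial s=-\eta^2$, we can take $N$ so large that
$$\nabla\phi'(X+Gv_K)<0\quad\text{on }K\times\Omega.\tag{13}$$

If $K$ is the first cell of this chain, the open set $\operatorname{int}K\cap\{V>c\}$ contains $z_0$. Cover each compact set $S\cap\{j\le|z|+1/|e|\le j+1\}$ by finitely many such open sets, and keep only the corresponding chains.

By the bound on the radii, the retained cells are locally finite in $\mathcal Z\setminus\Delta$. In claims 2 and 3 they are locally finite in $\mathcal Z$, and so they avoid a neighbourhood of $\Delta$.

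*Step 4: the feedback.* Rank the cells as follows. A lower level ranks higher. Ties between chains are broken by a fixed enumeration. Within a chain, a later cell ranks higher.

The *active* cell at $z$ is the highest-ranked $K$ with $z\in K$ and $V(z)>c_K$, if there is one. Set $v=v_K$ where $K$ is active, $v=v_0$ where no cell is active, and $v=0$ on $\Delta$.

The function $v_0$ is used only outside a neighbourhood of $S$. So $v$ is defined everywhere and is locally bounded off $\Delta$. It vanishes on $\mathcal C$, and it is smooth outside the closed null set
$$\Delta\cup\bigcup_K\Big(\partial K\cup\big(K\cap\{V=c_K\}\big)\Big).$$
In claims 2 and 3 it is also smooth near $\Delta$. By the placement of the lids, a cell is never active on its own lid.

*Step 5: local solutions.* Call the active cell, or the absence of one, the *mode*. Consider any continuous curve whose right derivative at a time $t_a$ is given by (6), with $z(t_a)\notin\Delta$. Its mode is constant for a short time after $t_a$, for the following reasons.

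- Suppose $K$ is active at $t_a$. The point is not on the lid, so (13) keeps the curve in $K$. The inequality $V>c_K$ persists by continuity. Cells of higher rank have level at most $c_K$, so they do not contain $z(t_a)$. They are closed and locally finite, so the curve stays outside them.
- Suppose no cell is active at $t_a$. Then each cell either misses $z(t_a)$ or has level at least $V(z(t_a))$. By (8), $V(z(t))<V(z(t_a))$ just after $t_a$. So no cell becomes active.

Within one mode, (6) is smooth in $z$ and piecewise continuous in time. The persistence just proved applies both to the solution of that equation and to any closed-loop solution. This gives local existence and forward uniqueness, and shows that each mode lasts for an interval of the form $[t_a,t_b)$.

If $K$ ceases to be active at $t_b$, then $z(t_b)\in K$ and $V(z(t_b))\ge c_K$. So either a cell of higher rank is active at $t_b$, or no cell is active and $V=c_K$. In the second case $V$ decreases until another cell becomes active, and that cell has level below $c_K$.

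Thus successive active cells have strictly increasing rank. Moreover, for a solution starting at time $t_0$, at each later time
$$\text{either }V(z(t))\le V(z(t_0)),\ \text{ or a cell with }c_K<V(z(t_0))\text{ is active.}\tag{14}$$

*Step 6: estimates and global existence.* Each level exceeds $\inf_OV$ for the ball $O$ of its chain.

In claims 1 and 2, (11) and (14) give $V(z(t))\le V(z(t_0))+\epsilon$. Since $U-\epsilon\le V\le U+2\epsilon$, we get $U(z(t))\le U(z(t_0))+4\epsilon$. In claim 3, (12) and (14) give $\log(\alpha_1|e(t)|^2)+2\lambda t\le U(z(t_0))$. Using $\alpha_1|e|^2\le E\le\alpha_2|e|^2$, in all three cases we obtain
$$|e(t)|\le e^{2\epsilon}R_M\,e^{-\lambda(t-t_0)}|e(t_0)|.\tag{15}$$

Consider a time interval on which $\sigma\le\ell$ and $|x^\star|\le\ell$. By (15), $z$ stays bounded. It also stays away from $\Delta$, as follows.

- In claims 2 and 3, $|v|\le C|e|$ on bounded sets, so $|\dot e|\le C\dot\sigma|e|$.
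- In claim 1, $v=0$ on $\mathcal C$, and there (7) gives $|\Lambda|\le C$. Since $U_\gamma$ touches $U$ from above, $\dot U=\Lambda\dot\sigma$ at almost every time. Crossing an interval $I_j$ therefore advances $\sigma$ by at least $\epsilon/(2C)$. Hence $U\ge U(z(t_0))-2C\ell-2\epsilon$.

So $z$ stays in a compact subset of $\mathcal Z\setminus\Delta$ that depends only on its initial value and on $\ell$. This set meets finitely many cells, each of which is active at most once, and $v$ is bounded on it. The solution therefore exists on the whole interval and changes mode finitely often. Its input is piecewise continuous and satisfies $|u|\le(1+\sup|v|)\dot\sigma$, which gives bounded effort.

Finally, suppose that $x(t_0)=x^\star(t_0)$. Then $x=x^\star$ is a solution. Any other solution would have $e\ne0$ on some interval $(t_1,t_2]$, with $e(t_1)=0$. Applying (15) from initial times decreasing to $t_1$ gives $e(t_2)=0$, a contradiction. ∎

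*Proof of Theorem 1.* Lemma 2 shows that 1 implies 2, and Theorem 2 shows that 2 implies 3. Clearly 3 implies 4. We assume 4 and verify the hypothesis of Lemma 3.

Let $\xi$ be a $B$-path with input $w$, and let $x_0\ne\xi(0)$, since the other case is trivial. For small $h>0$, start a target at $\xi(0)$ with input $w(t/h)/h$ on $[0,h)$, followed briefly by zero input. By Gronwall's inequality, $x^\star(t)=\xi(t/h)+O(h)$ on $[0,h]$. Also, $\sigma(h)$ is bounded as $h\to0$.

By 4, the controlled solution $x$ from $x_0$ is bounded on $[0,h]$ and has $\int_0^h|u|\le C$, uniformly in $h$. Let $y$ solve $\dot y=B(y)u$ with $y(0)=x_0$ and the same input. Gronwall's inequality again gives $y-x=O(h)$ on $[0,h]$.

The curve $\zeta(\tau)=y(h\tau)$ is a leaf path. For small $h$ it satisfies $\max_\tau|\zeta-\xi|\le(R+1)|x_0-\xi(0)|$. Lemma 3 now gives 1. ∎

*Proof of Theorem 3.* Take a smooth function $\vartheta$ with $\vartheta=0$ on $[0,1]$, $0<\dot\vartheta\le1$ on $(1,\infty)$, and $\dot\vartheta=1$ on $[2,\infty)$. Define
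$$\tilde f(x,t)=\dot\vartheta(t)f(x,\vartheta(t)),\qquad\tilde M(x,t)=\mu(t)M(x,\vartheta(t)),\qquad\mu=e^{-3\lambda(t-\vartheta)}.$$
Since $e^{-6\lambda}\le\mu\le1$, the metric $\tilde M$ is uniformly bounded. With $Q_0$, $H_i$ and $M$ evaluated at $(x,\vartheta(t))$, direct calculation gives
$$\tilde H_i=\mu H_i,\qquad\tilde Q_0=\mu\big[\dot\vartheta Q_0-\lambda(1-\dot\vartheta)M\big].$$
So $\tilde M$ is a CCM with rate $\lambda$. Composing the given target with $\vartheta$, and multiplying its input by $\dot\vartheta$, gives a forward-complete target of the new system.

Suppose a controller achieves (2) with one $R$ for all forward-complete targets. Then a forward-complete solution starts from every state. The new system is driftless on $[0,1]$, so this first part of any solution can be rescaled to run on $[\frac12,1]$. Hence every $B$-path, run on $[0,\frac12]$, extends to a forward-complete target.

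A solution tracking that target stays in one leaf on $[0,\frac12]$. The hypothesis of Lemma 3 therefore holds with $R_1=R$. So $B$ is leaf-closed, a contradiction. ∎
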